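# The cost of exact discretization in hybrid time Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid time Bayesian network can be analyzed by converting it into an ordinary Bayesian network over the time points of interest. The original conversion grows exponentially with the continuous-time components of the model. We show that, for almost all rates, exact conversions cannot avoid this growth on any graph. We attach to each graph an explicit integer, its entanglement number. For positive models and almost all rates, every equivalent finite-valued Bayesian network has at least that many table entries, whatever hidden variables it uses. For a connected component with at least two variables and $N$ joint states, counting its discrete-time parents, the number lies between $\sqrt N/3$ and $N$. Conversely, for bounded rates we construct an equivalent network whose size per interval is $N$ times a polynomial. The optimal size for a chain of $n$ binary variables is thus $2^n$ up to a polynomial factor, for almost all bounded rates. For continuous time Bayesian networks with algebraically independent rates, we also determine exactly how many exponentials and logarithms a closed formula for a transition probability requires. The lower bounds need no complexity-theoretic assumption, and they concern exact representation only.

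*Keywords:* Hybrid time Bayesian networks; Continuous time Bayesian networks; Entanglement; Lower bounds

## 1. Introduction

Models of dynamic systems often contain two kinds of variables. Some are updated on a schedule, such as a weekly dose of a drug, while others can change at any moment. Dynamic Bayesian networks describe the first kind [1], and continuous time Bayesian networks (CTBNs) the second [2]. Liu, Hommersom, van der Heijden and Lucas joined the two in hybrid time Bayesian networks (HTBNs) [3].

These models are compact because each variable depends on few others. Over an interval of time, however, dependence spreads through the graph, an effect known as *entanglement* [2]. Liu et al. perform inference by translating an HTBN into an ordinary Bayesian network (BN), in which hidden variables account for entanglement. The tables of this BN can be exponentially large, and they identify this growth as the factor that limits inference.

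Whether the growth is caused by the translation or by the model has remained unclear. Independence arguments do not decide this, since a small BN with hidden variables can make all observed variables dependent. The NP-hardness of CTBN inference [4] does not decide it either, since inference in small BNs is also NP-hard.

In this paper we show that the model is the cause. We define the *entanglement number* $\rho(G)$ of a graph $G$, which is exponential in the size of its largest continuous-time component, and prove three results.

1. For every graph, every choice of time points and almost all rates, any finite-valued BN equivalent to a positive HTBN has at least $\rho(G)$ table entries. This includes chains and trees, and arbitrarily short intervals.
2. For bounded rates, an equivalent BN exists whose size per interval is at most $\rho(G)^2+1$ times a polynomial in the size of the model. The square can be dropped for chains, for strongly connected components and for CTBNs on rooted trees.
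3. In a CTBN with algebraically independent rates and $c$ strongly connected components, a closed formula for any one transition probability needs exactly $\rho(G)+c$ exponentials and logarithms.

Section 2 shows the mechanism on a small example, and Section 3 collects notation and tools. Section 4 introduces the entanglement number and relates it to the spectrum of the model. Section 5 contains the three results, and Section 6 gives explicit hard instances. Earlier work and limitations are discussed in Section 7. All proofs are in Appendix A.

## 2. Motivating example

In the heart failure experiment of [3], a heart attack (HA) influences one blood marker, troponin. Suppose that it influences $n$ binary markers instead. The model then has $4n+2$ rates. The construction of [3] gives every pair of these variables a hidden common parent, so each marker receives a table with at least $2^n$ entries.

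This seems wasteful, because the markers are independent given the trajectory of HA. One might hope that a few finite-valued hidden variables could summarize that trajectory.

To see the obstacle, we choose rates that make the calculation easy. Code all values as $\pm1$. Let HA, with value $h$, flip at rate $1$, and let marker $i$, with value $x_i$, flip at rate $1+\varepsilon_i h$. For a set $S$ of markers, the functions $g(h)\prod_{i\in S}x_i$ form an invariant plane of the joint intensity matrix. Its eigenvalues on this plane are

$$-1-2|S|\pm\sqrt{1+4\varepsilon_S^2},\qquad \varepsilon_S=\sum_{i\in S}\varepsilon_i. \tag{1}$$

Every nonempty set $S$ typically contributes a new square root. The exponentials of these roots then satisfy no polynomial relation with rational coefficients, and they can all be recovered algebraically from the transition probabilities. A BN only adds and multiplies its table entries, so it must store at least $2^n-1$ numbers.

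## 3. Preliminaries

All variables have finite domains with at least two values. Variable $v$ has $q_v$ values. A set $U$ of variables has $|U|$ members and $\|U\|=\prod_{v\in U}q_v$ joint values.

### 3.1. Hybrid time Bayesian networks

An HTBN $\mathcal H$ has continuous-time variables $\mathbf C$, discrete-time variables $\mathbf D$, an initial BN and a transition graph $G$ [3]. We regard the domain sizes as part of $G$. A CTBN is the case $\mathbf D=\varnothing$.

A variable $v\in\mathbf C$ has continuous-time parents $\mathrm{pa}(v)\subseteq\mathbf C\setminus\{v\}$ and discrete-time parents $\mathrm{dp}(v)\subseteq\mathbf D$. We put $\mathrm{dp}(U)=\bigcup_{v\in U}\mathrm{dp}(v)$. The graph on $\mathbf C$ may have cycles, and its connected components are called *components*.

For each configuration of its parents, $v$ has a rate for each change of value. We write $\theta\in\mathbb R^p$ for the vector of all rates, and $p_K$ for the number of rates in component $K$. Each value $d$ of $\mathbf D$ determines a joint intensity matrix $Q_d$. Its entry for two states that differ in one variable is the corresponding rate, its other off-diagonal entries are zero, and its rows sum to zero.

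The time points of interest form a finite set $\mathbf B\subset[0,\infty)$ with at least two elements. It contains the set $\mathbf A$ of all integers in $[0,\max\mathbf B]$. Discrete-time variables are drawn from their tables at the times in $\mathbf A$. In between, $\mathbf C$ evolves as a Markov process:

$$P(\mathbf C_{\beta'}=y\mid \mathbf C_\beta=x,\mathbf D_\alpha=d)=\exp\big((\beta'-\beta)Q_d\big)(x,y) \tag{2}$$

for $\alpha\in\mathbf A$ and $\alpha\le\beta<\beta'\le\alpha+1$. We call $\mathcal H$ *positive* if all rates and all table entries, including those of the initial BN, are positive.

### 3.2. Equivalent Bayesian networks

**Definition 3.1** *(Equivalent BN).* A BN with finite-valued nodes is *equivalent* to $\mathcal H$ on $\mathbf B$ if its nodes include $\mathbf C_{\mathbf B}$ and $\mathbf D_{\mathbf A}$, and these have the same joint distribution as in $\mathcal H$. Its *size* is its total number of table entries. The least size of an equivalent BN is denoted by $\sigma(\mathcal H,\mathbf B)$.

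The arcs, the hidden nodes and the real table entries are unrestricted. All of them may depend on the rates and on $\mathbf B$.

### 3.3. Algebraic tools

Numbers are *algebraically independent* if no nonzero rational polynomial vanishes at them. We use the following standard facts.

- **(T1)** At most $s$ algebraically independent numbers can be algebraic over a field generated over $\mathbb Q$ by $s$ numbers.
- **(T2)** If algebraic numbers $\lambda_1,\dots,\lambda_r$ are linearly independent over $\mathbb Q$, then $e^{\lambda_1},\dots,e^{\lambda_r}$ are algebraically independent (Lindemann–Weierstrass [5]).
- **(T3)** For distinct primes $a_1,\dots,a_k$, the numbers $\prod_i a_i^{e_i/n}$ with integers $0\le e_i<n$ are linearly independent over $\mathbb Q$ [6].
- **(T4)** Let $f\in\mathbb Q[\theta_1,\dots,\theta_p][z]$ be monic and separable. For all but $o(M^p)$ points of $\{1,\dots,M\}^p$, the specialized polynomial is separable, and specializing the roots identifies its Galois group over $\mathbb Q$ with that of $f$ over $\mathbb Q(\theta)$ (Hilbert irreducibility [7]).
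- **(T5)** A group that acts 2-transitively on $m\ge2$ points acts irreducibly on the vectors with sum zero in $\mathbb C^m$, and hence on those in $\mathbb Q^m$ [8].

## 4. The entanglement number

### 4.1. General idea

The example suggests counting the eigenvalues of $Q_d$ that are linearly independent over $\mathbb Q$. The graph forces some relations among them. A set of variables that contains its own parents evolves autonomously, and the eigenvalues of unconnected autonomous sets add. Traces give further relations. We show that typically there are no others.

### 4.2. Definition and size

A set $U\subseteq\mathbf C$ is *ancestral* if $\mathrm{pa}(v)\subseteq U$ for all $v\in U$. The smallest ancestral set containing $S$ is $\mathrm{An}(S)$. A *terminal class* of $U$ is a strongly connected component of the graph on $U$ that has no arc to the rest of $U$. For ancestral $U$ and $S\subseteq U$, we have $\mathrm{An}(S)=U$ exactly when $S$ meets every terminal class. Therefore

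$$m(U):=\sum_{S:\,\mathrm{An}(S)=U}\ \prod_{v\in S}(q_v-1)=\|U\|\prod_{T\text{ terminal}}\Big(1-\frac1{\|T\|}\Big). \tag{3}$$

**Definition 4.1** *(Entanglement number).* A *core* is a nonempty connected ancestral set. The *entanglement number* of $G$ is

$$\rho(G)=\sum_{U\text{ core}}\|\mathrm{dp}(U)\|\,\big(m(U)-1\big).$$

The part of the sum that comes from a component $K$ is denoted by $\rho(K)$.

**Example 4.1.** Let all variables be binary. The cores of a chain with $n$ variables are its initial segments, and $\rho=2^n-n-1$. The model of Section 2 has $\rho=2^n-1$. A directed ring has $\rho=2^n-2$. If each variable of the ring has its own discrete-time parent, this becomes $2^n(2^n-2)$.

Let $N_K=\|K\|\cdot\|\mathrm{dp}(K)\|$ be the number of joint states of $K$ and its discrete-time parents.

**Proposition 4.1.** *Let $K$ be a component with at least two variables.*

*(a) We have $\sqrt{N_K}/3\le\rho(K)\le N_K$.*

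*(b) We have $\rho(K)\ge N_K/4$ if $K$ has a single terminal class. The same holds if $\mathrm{dp}(K)=\varnothing$ and some variable is an ancestor of all the others in $K$.*

The square root in (a) is needed: a binary path whose arcs alternate in direction has $\rho=\Theta(2^{n/2})$.

### 4.3. Factorization of the spectrum

**Lemma 1.** *The matrix $Q_d$ has a block triangular form with one diagonal block $Q_{U,d}$ of order $m(U)$ for each ancestral set $U$. The entries of this block are rational linear forms in the rates that the variables of $U$ have under $d$. If $U$ has connected components $U_1,\dots,U_k$, the eigenvalues of $Q_{U,d}$ are the sums of one eigenvalue from each $Q_{U_i,d}$.*

A *core block* is a block $Q_{U,d}$ in which $U$ is a core and $d$ is a value of $\mathrm{dp}(U)$. A *gap* is a difference of two eigenvalues of the same core block.

**Definition 4.2** *(Generic rates).* Let $\Gamma$ be the Galois group over $\mathbb Q(\theta)$ of the field generated by the eigenvalues of the core blocks. The rates $\theta$ are *generic* if:

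1. each core block of order at least two has distinct eigenvalues, on which $\Gamma$ acts 2-transitively;
2. these actions have pairwise different kernels.

The next theorem is the main step towards all our general lower bounds.

**Theorem 2.** *The following hold for every graph $G$.*

*(a) Algebraically independent rates are generic. In particular, almost all rates are generic.*

*(b) The proportion of generic vectors in $\{1/M,2/M,\dots,1\}^p$ tends to one as $M\to\infty$.*

*(c) For generic rates, the gaps span a vector space of dimension exactly $\rho(G)$ over $\mathbb Q$.*

## 5. Discrete-time complexity

Section 5.1 bounds the size of equivalent BNs from below, and Section 5.2 from above. Section 5.3 considers exact inference that does not use a BN.

### 5.1. Lower bounds

**Theorem 3.** *Let $\mathcal H$ be a positive HTBN with graph $G$.*

*(a) For every $\mathbf B$ and Lebesgue-almost all rates, $\sigma(\mathcal H,\mathbf B)\ge\rho(G)$.*

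*(b) The same bound holds for all generic rational rates, provided that the first positive time point is rational.*

*(c) Let the rates be generic, and let $\mathbf B$ consist of $0,1,\dots,T$ and $k$ further points of $[0,T]$. For almost every choice of these points, $\sigma(\mathcal H,\mathbf B)\ge k\rho(G)$.*

Part (b) shows that the bound does not come from information hidden in irrational rates. Part (c) shows that the cost is paid again at each irregular time point.

The proof only uses that probabilities are algebraic over the stored numbers. The bounds therefore also hold for the number of constants in a Markov network, a tensor network or an arithmetic circuit, even when negative constants and divisions are allowed.

### 5.2. Constructing equivalent BNs

A single transition table for $K$ has $\|K\|^2\|\mathrm{dp}(K)\|$ entries. To do better we start from uniformization [9], which writes a transition matrix as an infinite Poisson mixture of powers of a sparse stochastic matrix. The tail of this mixture can be absorbed into its first terms without making any weight negative.

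**Lemma 4.** *Let $P$ be a stochastic matrix of order $N$, let $\tau>0$, and put $\ell=2N+\lceil33\tau\rceil$. There is a probability vector $(c_0,\dots,c_\ell)$ such that*

$$\exp\big(\tau(P-I)\big)=\sum_{k=0}^{\ell}c_kP^k.$$

Let $\gamma_v$ be the largest total rate at which $v$ leaves a value, and let $\gamma_K=\sum_{v\in K}\gamma_v$. Write $Q^K_d$ for the intensity matrix of $K$. If $\gamma_K=0$, the component is simply copied from one time point to the next. Otherwise we use Algorithm 1.

**Algorithm 1: Discretize one component over one interval.**

*Input:* a component $K$ and consecutive time points $\beta<\beta'$. Below, $d$ is the value of $\mathrm{dp}(K)$ at time $\lfloor\beta\rfloor$.

1. For each $d$, apply Lemma 4 to $P_d=I+Q^K_d/\gamma_K$ and $\tau=\gamma_K(\beta'-\beta)$. Call the weights $c_k(d)$.
2. Add a chain of binary nodes $R_1\ge\dots\ge R_\ell$, each with additional parents $\mathrm{dp}(K)$, such that $P(R_k=1\mid d)=\sum_{j\ge k}c_j(d)$.
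3. Give each $R_k$ a child $V_k$. It is idle if $R_k=0$. Otherwise it selects $v\in K$ with probability $\gamma_v/\gamma_K$.
4. Add layers $0,\dots,\ell$ of copies of $K$, where layer $0$ is $K_\beta$ and layer $\ell$ is $K_{\beta'}$.
5. In layer $k$, variable $v$ keeps its value unless $V_k=v$. In that case each change has probability equal to its rate, given layer $k-1$ and $d$, divided by $\gamma_v$.

Let $s_0$ be the size of the initial BN together with the unrolled tables of the discrete-time variables.

**Theorem 5.** *Every HTBN satisfies*

$$\sigma(\mathcal H,\mathbf B)\le s_0+O\Big(|\mathbf B|\sum_K\big(\|K\|+\gamma_K\big)\big(\|\mathrm{dp}(K)\|+|K|\,p_K\big)\Big),$$

*with an absolute implied constant.*

**Corollary 6.** *Consider positive HTBNs with rates at most one, and let $\mathbf B=\{0,1\}$.*

*(a) If $\mathbf C$ is a single component $K$ as in Proposition 4.1(b), then for almost all rates*

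$$N_K/4\le\sigma(\mathcal H,\mathbf B)\le s_0+O(N_K\,|K|\,p_K).$$

*(b) Fix a class of initial and transition graphs. All such models on these graphs have equivalent BNs of size polynomial in $p+s_0$ if and only if $\max_KN_K$ is polynomially bounded in $p+s_0$.*

When domain sizes and in-degrees are bounded, the condition in (b) says that every component has logarithmically many variables. The shape of the components plays no role.

**Example 5.1.** For a binary chain with $n$ variables and almost all rates in $(0,1]$, the least size over one interval lies between $2^n-n-1$ and $s_0+O(n^22^n)$. The single transition table has $4^n$ entries.

### 5.3. Inference without discretization

Liu et al. also propose to study methods that work on the model directly [3]. Such a method may evaluate exponentials, and it may be asked for one probability only.

**Definition 5.1** *(Closed form).* A *closed form* for a function $f(t)$ is a sequence $g_1,\dots,g_r=f$ of meromorphic functions on some disc. Each $g_j$ is algebraic over $\mathbb C(t,g_1,\dots,g_{j-1})$, or is the exponential or a logarithm of an element of that field. The *cost* is the number of exponential and logarithmic steps.

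Arithmetic, root finding and all precomputation on the rates are free in this model.

**Theorem 7.** *Consider a CTBN with algebraically independent rates whose graph $G$ has $c$ strongly connected components. For any joint states $x$ and $y$, the least cost of a closed form for $t\mapsto P(\mathbf C_t=y\mid\mathbf C_0=x)$ is exactly $\rho(G)+c$.*

Thus $n$ unconnected binary variables need $n$ exponentials, whereas a chain of them needs $2^n-1$.

## 6. Explicit instances

Theorem 2(b) does not say how many digits hard rates need. In the following two families the rates are short rationals in $[1/2,3/2]$.

**Proposition 6.1.** *Let $n\ge2$, let all table entries be positive, and let the first positive time point be rational.*

*(a) The model of Section 2 with $\varepsilon_i=2^{i-2}/4^n$ has $\sigma\ge2^n-1$.*

*(b) Take a directed ring of variables $x_1,\dots,x_n\in\{\pm1\}$, each with its own binary discrete-time parent $D_v$. Let $a_v$ be the $v$th prime. Let $x_v$ flip at rate $1-w_vx_vx_{v-1}$, where $w_v=1/2$ if $D_v=0$ and $w_v=1/(2a_v)$ if $D_v=1$. Then $\sigma\ge2^n$.*

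In (b), each continuous-time variable has two parents and each rate has $O(\log n)$ bits.

## 7. Discussion

We have characterized the graphs on which hybrid time models can always be discretized exactly at polynomial cost. For chains, strongly connected components and CTBNs on rooted trees, we have found the optimal size up to a polynomial factor. Liu et al. [3] show that their representative BN retains the dependences of the model, and they fit its parameters by EM. By Theorem 3, for positive models and almost all rates, no fitting method can be exact on a structure of size below $\rho(G)$.

Entanglement was described by Nodelman et al. [2]. The closest lower bound for CTBNs that we know is that of Sturlaugson and Sheppard [4], who prove that inference is NP-hard even from a known initial state. Theirs is a worst-case result about running time. Ours concern the size of representations, hold on each individual graph, and are unconditional.

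Bounding parameter counts by transcendence degree is classical [10]. Jia and Wolf [11] combine it with (T2) and (T3) to obtain quantum states and unitaries of exponential exact complexity. The step from independent eigenvalues to a size bound in Theorem 3(b) and Proposition 6.1 follows their argument. Their examples prescribe exponentially many eigenvalues directly, whereas Theorem 2 has to obtain them from the few local rates of an arbitrary directed graph.

Computing Galois groups from monodromy and local transpositions is a standard method; see Harris [12]. Coincidences in generic spectra have been studied for local quantum Hamiltonians [13], and Lee et al. [14] prove exponential circuit complexity for generic local Hamiltonians at late times. For intensity matrices the arcs force relations among the eigenvalues, and $\rho(G)$ accounts for them. Uniformization has been used for sampling in CTBNs [15]. Reducing a matrix exponential by the Cayley–Hamilton theorem is also classical [16], and Lemma 4 adds the nonnegativity that a BN requires.

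The main limitation of our results is that they concern exact representation. If Algorithm 1 uses truncated Poisson weights, then $O(\gamma_K+\log(1/\epsilon))$ layers give total variation error $\epsilon$ per interval. Small approximate structures, as suggested in [3], therefore exist, although inference in them may still be hard. Our lower bounds also leave room for special rates, and they do not cover continuous-valued hidden nodes. Finally, for graphs such as the alternating path, the optimal size is known only to lie between roughly $\sqrt{N_K}$ and $N_K$.

## Appendix A. Proofs

### A.1. Counting and block structure

**Proof of Proposition 4.1.** By (3), the numbers $m(U)$ over all ancestral $U\subseteq K$ sum to $\|K\|$. This gives the upper bound. If a core $U$ contains an arc $u\to v$, then both $U$ and $U\setminus\{u\}$ contribute to (3), so $m(U)\ge2$. Hence $m(U)-1\ge m(U)/2$ for every core with at least two variables, and $\rho(K)\ge\|\mathrm{dp}(K)\|$.

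If $K$ has one terminal class, then $m(K)\ge\|K\|/2$, which gives the first claim of (b). For the second claim, every nonempty ancestral subset of $K$ contains the common ancestor and is a core. At most one of them is a singleton. Thus $\rho(K)\ge(\|K\|-2)/2\ge\|K\|/4$.

For the lower bound in (a), we first find a nonempty set $R$ with $|R|\le|K|/2$ such that $\mathrm{An}(S)$ is connected whenever $R\subseteq S\subseteq K$. If $|K|=2$, any singleton will do. Otherwise choose arcs that form a spanning tree, and let $R$ be the set of sinks of the subtree on the non-leaf vertices. In the tree, the members of $R$ are pairwise nonadjacent and have degree at least two, so $2|R|\le|K|-1$. Moreover $\mathrm{An}(R)$ contains all non-leaf vertices, so each of its supersets in $K$ is connected.

Let the random set $S$ contain $R$, and contain each other $v\in K$ independently with probability $1-1/q_v\ge1/2$. By (3),

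$$\sum_{\text{cores }U\supseteq R}\|\mathrm{dp}(U)\|\,m(U)\ \ge\ \|K\|\prod_{v\in R}\Big(1-\frac1{q_v}\Big)\;\mathbb E\,\|\mathrm{dp}(S)\|.$$

The product is at least $2^{-|K|/2}\ge\|K\|^{-1/2}$. Each member of $\mathrm{dp}(K)$ lies in $\mathrm{dp}(S)$ with probability at least $1/2$, so Jensen's inequality gives $\mathbb E\|\mathrm{dp}(S)\|\ge\|\mathrm{dp}(K)\|^{1/2}$. The right side is therefore at least $\sqrt{N_K}$. At most one core on the left is a singleton, so the left side is at most $2\rho(K)+\|\mathrm{dp}(K)\|\le3\rho(K)$. □

**Proof of Lemma 1.** Let $Q_d$ act on functions of the joint state, with the inner product of the uniform distribution. Let $F_U$ be the space of functions of $x_U$. Let $W_v$ be the space of functions of $x_v$ with sum zero, and let $W_S=\bigotimes_{v\in S}W_v$. For ancestral $U$ put

$$M_U=\bigoplus_{S:\,\mathrm{An}(S)=U}W_S .$$

These spaces are defined over $\mathbb Q$, are mutually orthogonal, and have dimension $m(U)$. The space $F_U$ is the sum of the $M_{U'}$ over ancestral $U'\subseteq U$. It is invariant under $Q_d$, and only the rates of $U$ act on it. So $Q_d$ is block triangular, with $Q_{U,d}$ its compression to $M_U$.

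If $U$ has components $U_i$, then $M_U=\bigotimes_iM_{U_i}$. The action on $F_U$ is the Kronecker sum of the actions on the $F_{U_i}$, and the same holds for the compressions. □

### A.2. Monodromy of symmetric matrices

A *family* is a complex vector space $\mathcal L$ that is spanned by real symmetric matrices of some order $m$ and contains a matrix with simple spectrum. Continuing the eigenvalues along loops of matrices with simple spectrum permutes them. These permutations form the *monodromy group*. The family is *full* if this group is the whole symmetric group. It is *rich* if $m\ge2$ and the group is 2-transitive. A full family with $m\ge2$ is rich.

A proper complex algebraic subset does not disconnect a vector space or a ball, and loops can be perturbed off it. We may therefore change the base point, and require loops to avoid any such subset. Enlarging a family can only enlarge its group, and adjoining the identity does not change it.

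On a small ball of real matrices with simple spectrum, we have analytic eigenvalues $\lambda_i$, orthonormal eigenvectors $e_i$ and spectral projections $E_i$. By analytic continuation, a polynomial identity in the $\lambda_i$ and $E_i$ remains true when the group permutes the indices. A point of the ball is *general* if it avoids the zeros of the finitely many nonzero analytic functions under consideration.

**Lemma A.1.** *Let $\mathcal L$ be rich, let $Y$ be real, symmetric and not scalar, and let $i\ne j$. None of the following functions vanishes identically:*

*(a) $\sum_kb_k\lambda_k$, where $b\neq0$ and $\sum_kb_k=0$;*

*(b) $e_i^\top Ye_j$;*

*(c) the derivative of $\lambda_i-\lambda_j$ in the direction $Y$, if $Y\in\mathcal L$.*

**Proof.** (a) The vectors $b$ with sum zero for which the function vanishes form an invariant subspace. It is proper because $\lambda_1\ne\lambda_2$, so it is zero by (T5).

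(b) The square of the function is $\mathrm{tr}(E_iYE_jY)$. If it vanishes identically for one pair, it does so for all pairs. Each $e_k$ is then an eigenvector of $Y$. Its eigenvalue $\mathrm{tr}(E_kY)$ is constant by continuity, and independent of $k$ by transitivity. This makes $Y$ scalar.

(c) The derivative is $\mathrm{tr}(E_iY)-\mathrm{tr}(E_jY)$. If it vanishes identically, then every $\mathrm{tr}(E_kY)$ equals $\mathrm{tr}(Y)/m$. Hence $m\,\mathrm{tr}(HY)=\mathrm{tr}(H)\,\mathrm{tr}(Y)$ on the ball, and so for all $H\in\mathcal L$. Taking $H=Y$ gives equality in the Cauchy–Schwarz inequality, which makes $Y$ scalar. □

**Lemma A.2.** *Let $H_0,H_1\in\mathcal L$ be real, with a common orthonormal eigenbasis $(e_a)$, and let $\mu_a(s)$ be the eigenvalues of $H(s)=H_0+sH_1$. Suppose that $\mu_a$ and $\mu_b$ have different slopes and meet at a real $s_0$, where there is no other coincidence. If $e_a^\top Ye_b\ne0$ for some real $Y\in\mathcal L$, then the monodromy group contains the transposition $(a\ b)$.*

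**Proof.** On a small complex ball around $H(s_0)$, the other eigenvalues are single-valued and stay separated from the pair. The squared difference $\delta$ of the pair is holomorphic there. Write $Y_{ab}=e_a^\top Ye_b$, and let $\kappa\ne0$ be the difference of the slopes. First-order perturbation theory for a semisimple eigenvalue [17, Chapter II] gives

$$\eta^{-2}\,\delta\big(H(s_0)+\eta(zH_1+Y)\big)\longrightarrow(\kappa z+Y_{aa}-Y_{bb})^2+4Y_{ab}^2$$

as $\eta\to0$, uniformly for bounded complex $z$. The limit has two simple zeros. For small $\eta$, a circle in $z$ around one of them makes $\delta$ wind once around $0$. This loop exchanges the pair and fixes the other eigenvalues. Join it to the line $H(s)$ inside the ball. The labels are single-valued along that line, so the resulting permutation is $(a\ b)$. □

Applying the lemma to lines of diagonal matrices shows that the family of all symmetric matrices is full.

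**Lemma A.3.** *Let $\mathcal L_1,\mathcal L_2$ be full families of orders $m_1,m_2\ge2$. Let $Y_1,Y_2$ be real, symmetric and not scalar. Then $\mathcal L_1\otimes I$, $I\otimes\mathcal L_2$ and $Y_1\otimes Y_2$ span a full family.*

**Proof.** Take a general pair $H_1\in\mathcal L_1$, $H_2\in\mathcal L_2$, with eigenvalues $\lambda_i$ and $\mu_j$. By Lemma A.1(b), no off-diagonal entry of $Y_1$ or $Y_2$ vanishes in the respective eigenbasis. The ratios $|\lambda_i-\lambda_{i'}|/|\mu_j-\mu_{j'}|$ are distinct for distinct choices of the two-element sets $\{i,i'\}$ and $\{j,j'\}$. Indeed, an identity between two ratios would contradict Lemma A.1(a) once one of the two matrices is held fixed.

The matrix $H_1\otimes I+sI\otimes H_2$ has eigenvalues $\lambda_i+s\mu_j$. For $i\ne i'$ and $j\ne j'$, the labels $(i,j)$ and $(i',j')$ meet at a nonzero $s_0$. No other pair meets there, since the only other pair with the same ratio meets at $-s_0$. Lemma A.2 gives their transposition. These transpositions connect all labels unless $m_1=m_2=2$, and transpositions that connect all labels generate the symmetric group.

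If $m_1=m_2=2$, adjoin the identity. A full family of order two is not commutative, so each $\mathcal L_i$ now contains all symmetric matrices. Choose orthonormal bases that diagonalize $Y_1$ and $Y_2$. The span then contains all diagonal matrices of order four, and the matrices that flip either coordinate. Lemma A.2 gives the transpositions along the four sides of a square, which again connect all labels. □

The lemma can be iterated along a spanning tree. Suppose that each of several tensor factors of dimension at least two carries a full family. If products of two nonscalar real symmetric matrices link the factors into a connected graph, then the span is full.

### A.3. The spectral theorem

A *term* of a variable $v$ is an operator $f(x_{\mathrm{pa}(v)})\,\Sigma_v$. Here $f$ is a real function that acts by multiplication, and $\Sigma_v$ is a real symmetric operator on functions of $x_v$ that annihilates constants. An example of $\Sigma_v$ is the orthogonal projection $\Pi_v$ onto $W_v$.

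Call the rates *symmetric* if each change of value has the same rate as its reverse, under every parent configuration. As the symmetric rates range over the complex numbers, $Q_d$ ranges over the span of the terms. Terms are symmetric operators and preserve $F_U$ for every ancestral $U$. They therefore preserve every $M_U$. A general sum of terms with $f=1$ has simple spectrum, so the spans below are families.

**Lemma A.4.** *Let the graph on $U$ be connected and acyclic.*

*(a) Its terms span a full family on $M_U$.*

*(b) If it has a single sink $w$, then its terms and the multiplications by functions of $x_w$ span a full family on $F_U$.*

**Proof.** We use induction on $|U|$. For $|U|=1$, both families consist of all symmetric operators. Let $|U|\ge2$.

(a) Let $R$ be the set of sinks, so that $M_U=F_{U\setminus R}\otimes W_R$. Let every vertex outside $R$ choose one outgoing arc. The chosen arcs divide $U\setminus R$ into trees $T_i$. Each has a single sink $w_i$, whose chosen arc ends at some $r_i\in R$.

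As tensor factors take the spaces $F_{T_i}$, and the spaces $W_v$ with $v\in R$ and $q_v\ge3$. The remaining $W_v$ with $v\in R$ have dimension one. Each factor $W_v$ carries all symmetric operators. Each $F_{T_i}$ carries a full family by (b) for $T_i$, because the term $f(x_{w_i})\Pi_{r_i}$ acts on $M_U$ as multiplication by $f(x_{w_i})$.

With $f$ and $g$ nonconstant, the following terms link the factors:

- $f(x_u)\Pi_v$, for an arc $u\to v$ between different trees;
- $f(x_u)\Sigma_v$ with $\Sigma_v$ not scalar on $W_v$, for an arc $u\to v$ into a sink with $q_v\ge3$;
- $f(x_u)g(x_{u'})\Pi_v$, for parents $u,u'$ of a binary sink $v$ that lie in different trees.

Since $U$ is connected, these links connect all factors. Lemma A.3 now gives (a).

(b) Put $U'=U\setminus\{w\}$. Then $F_U=F_{U'}\oplus M_U$ and $M_U=F_{U'}\otimes W_w$. Take a general real combination $H$ of terms. Let $\lambda_i,e_i$ be its eigenvalues and eigenvectors on $F_{U'}$, and let $\mu_j,h_j$ be those on $M_U$. Fix a parent $u$ of $w$ and a nonconstant $f$. The term $Y=f(x_u)\Pi_w$ is zero on $F_{U'}$ and is not scalar on $M_U$.

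The differences $\lambda_i-\mu_j$ are pairwise distinct. Otherwise we would have an identity $\lambda_i-\lambda_{i'}=\mu_j-\mu_{j'}$ with $j\ne j'$. Its left side is constant in the direction $Y$, which contradicts (a) and Lemma A.1(c).

The matrix $H+s\Pi_w$ has eigenvalues $\lambda_i$ and $\mu_j+s$. Each pair $i,j$ therefore meets at a point where no other pair does. Multiplication by $\varphi\in W_w$ sends $e_i$ to $e_i\otimes\varphi$. By Lemma A.2, the group transposes $\lambda_i$ and $\mu_j$ whenever $h_j$ is not orthogonal to $e_i\otimes W_w$.

It remains to show that the bipartite graph of these pairs is connected. Since $H$ is general, the graph does not change near $H$. The spaces $e_i\otimes W_w$ and the lines through the $h_j$ form two orthogonal decompositions of $M_U$. Hence no vertex is isolated, and each connected component $(\mathcal I,\mathcal J)$ satisfies

$$\mathrm{span}\{h_j:j\in\mathcal J\}=\mathrm{span}\{e_i:i\in\mathcal I\}\otimes W_w.$$

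The right side is unchanged when $H$ is replaced by $H+\eta Y$ for small real $\eta\neq0$. So this space is invariant under both matrices, and hence under $Y$. If there were a second component, we would have $h_j^\top Yh_{j'}=0$ for some $j\ne j'$, contrary to Lemma A.1(b). □

**Proof of Theorem 2.** We prove (a) in steps (i)–(iii), and then deduce (b) and (c).

*(i) For a core $U$ with $m(U)\ge2$, the terms span a rich family on $M_U$.*

As base point take a general sum of terms with $f=1$. Its eigenvectors on $F_U$ are products, labeled by $z\in\prod_{v\in U}\{0,\dots,q_v-1\}$, where $z_v=0$ denotes the constant factor. Those in $M_U$ have labels in the set $Z$ of all $z$ that are nonzero somewhere in each terminal class.

Let $R$ consist of one vertex from each terminal class, and put $Z_R=\{z:z_v\ne0\text{ for all }v\in R\}$. The sets $Z_R$ cover $Z$. Form a subgraph as follows. In each terminal class, keep a spanning tree directed towards its vertex in $R$. In every other strongly connected component of $U$, keep a spanning tree directed towards a vertex with an arc to the rest of $U$. Keep all arcs between these components.

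This subgraph is connected and acyclic, and its set of sinks is $R$. Its terms are terms of the original graph, and its space in Lemma A.4(a) is spanned by the eigenvectors labeled by $Z_R$. So our monodromy group has a subgroup that preserves $Z_R$ and induces all permutations of it.

The label $z^*=(1,\dots,1)$ belongs to every $Z_R$. The group is therefore transitive, and the stabilizer of $z^*$ has each $Z_R\setminus\{z^*\}$ inside one orbit. If $R$ and $R'$ differ in one vertex, then $Z_R\cap Z_{R'}$ contains a second label, unless $U=R\cup R'$ and all its variables are binary. Outside this exception the orbits coincide, so the group is 2-transitive.

In the exceptional case every vertex lies in a terminal class. As $U$ is connected, there is only one class, and $U$ is a binary two-cycle. Then $Z=\{01,10,11\}$, and the two subgroups supply two different transpositions. These generate the symmetric group.

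*(ii) Monodromy lies in the Galois group.*

Algebraically independent rates may be treated as indeterminates. Choose a vector of symmetric rates at which all core blocks have simple spectrum. The germs of their eigenvalues at this point, as functions on $\mathbb C^p$, generate the splitting field over $\mathbb Q(\theta)$. Continuation along a loop on which these spectra remain simple is an automorphism of that field.

Every loop used in (i) lifts to the space of symmetric rates, because the block is a surjective linear function of those rates onto the family. The lift can be perturbed so that the other core blocks keep simple spectra too. This proves condition 1 of Definition 4.2.

*(iii) The kernels differ.*

Take distinct core blocks $Q_{U,d}$ and $Q_{U',d'}$ of order at least two. After exchanging them if necessary, there is a $v\in U$ whose rates under $d$ do not occur in $Q_{U',d'}$. Indeed, either some $v$ lies in $U\setminus U'$, or $U=U'$ and $d,d'$ differ on some $\mathrm{dp}(v)$.

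This variable has a term $Y$ that is not scalar on $M_U$:

- If $v$ has a parent $u\in U$, take $f(x_u)\Pi_v$ with $0\neq f\in W_u$. It maps $W_{U\setminus\{u\}}$ injectively into $W_U$, and both spaces lie in $M_U$.
- If $v$ has no such parent and $|U|\ge2$, then $v$ has a child in $U$. Take $\Pi_v$, which is zero on $W_{U\setminus\{v\}}\subseteq M_U$ and the identity on $W_U$.
- If $U=\{v\}$, then $\dim W_v\ge2$, and we take any $\Sigma_v$ that is not scalar on $W_v$.

Start at general real symmetric rates. Vary only the rates of $v$ under $d$, along the complex line on which $Q_{U,d}=H+sY$. The block $Q_{U',d'}$ is constant on this line. Remove the finitely many $s$ at which some core block has a repeated eigenvalue.

Suppose that no loop in the line permutes the eigenvalues of $H+sY$. They are then single-valued and $O(1+|s|)$, so they extend to entire functions and are affine. However, the largest eigenvalue $\lambda_1$ has second derivative

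$$2\sum_{j\ne1}\frac{(e_1^\top Ye_j)^2}{\lambda_1-\lambda_j}$$

at $s=0$, and this is positive by Lemma A.1(b). Hence some element of $\Gamma$ acts nontrivially on the first block and trivially on the second. This proves condition 2, and with it (a).

*(b)* By (a), the characteristic polynomials of the core blocks of order at least two are distinct and irreducible over $\mathbb Q(\theta)$. Apply (T4) to their product. Dividing all rates by $M$ only rescales the eigenvalues.

*(c)* Consider a core block of order $m\ge2$. The rational span of its gaps is a nonzero quotient of the representation of $\Gamma$ on vectors with sum zero. By (T5), it is irreducible of dimension $m-1$. Its kernel is that of the permutation action. Different blocks thus give nonisomorphic irreducible representations, so their sum is direct. Its dimension is $\rho(G)$. □

### A.4. Size bounds

**Proof of Theorem 3.** Let $\mathbb F$ be the field generated by the table entries of an equivalent BN of size $s$. Suppose that $\alpha\in\mathbf A$ and $\alpha+t\in\mathbf B$, with $0<t\le1$. By positivity and (2), every entry of $\exp(tQ_d)$ is a ratio of two probabilities of the BN, and so lies in $\mathbb F$. It follows that

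$$e^{t\lambda}\text{ is algebraic over }\mathbb F\text{ for every eigenvalue }\lambda\text{ of every }Q_d. \tag{4}$$

The same then holds for gaps. For generic rates, choose gaps $\delta_1,\dots,\delta_\rho$ that are linearly independent over $\mathbb Q$, where $\rho=\rho(G)$. Let $\Delta\le1$ be the first positive time point.

(b) The numbers $\Delta\delta_i$ are algebraic, so their exponentials are algebraically independent by (T2). Now (4) and (T1) give $s\ge\rho$.

(c) Let $t_1,\dots,t_k$ be the fractional parts of the further time points. A nonzero rational polynomial in the $k\rho$ functions $e^{t_j\delta_i}$ is a nontrivial combination of exponentials of distinct linear forms in $(t_1,\dots,t_k)$. It is thus a nonzero analytic function, and its real zeros form a null set. There are countably many such polynomials. For almost all time points the $k\rho$ numbers are therefore algebraically independent, and $s\ge k\rho$.

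(a) Let $\mathcal E$ be the Borel set of positive rate vectors for which the entries of the matrices $\exp(Q_d)$ do not include $\rho$ algebraically independent numbers. By the argument for (c) with $k=1$, a generic $\theta$ satisfies $t\theta\notin\mathcal E$ for almost all $t>0$. Almost all $\theta$ are generic, so $\mathcal E$ is null by integration in polar coordinates. Whenever $\Delta\theta\notin\mathcal E$, fact (T1) gives $s\ge\rho$. □

**Proof of Lemma 4.** Let $z_0,\dots,z_{N-1}$ be the eigenvalues of $P$, with multiplicity. They have modulus at most one. For $k\ge N$, Newton's interpolation formula gives the remainder of $z^k$ modulo the characteristic polynomial:

$$r_k(z)=\sum_{j<N}h_{k-j}(z_0,\dots,z_j)\prod_{i<j}(z-z_i).$$

Here $h_{k-j}$ is the sum of all $\binom kj$ monomials of degree $k-j$. The coefficients of $r_k$ are real, and their absolute values sum to at most $\sum_j\binom kj2^j\le3^k$. By the Cayley–Hamilton theorem, $r_k(P)=P^k$.

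Let $b_j$ be the coefficient of $z^j$ in $\sum_{k>\ell}\tau^kr_k(z)/k!$. It is zero for $j\ge N$. For $j<N$,

$$\frac{|b_j|}{\tau^j/j!}\le3^j\sum_{k>\ell}\frac{(3\tau)^{k-j}}{(k-j)!}\le3^N\sum_{i>N}4^{-i}<1.$$

The second inequality holds because $i=k-j>N+33\tau$, so that $(3\tau)^i/i!\le(3e\tau/i)^i\le4^{-i}$.

The weights $c_j=e^{-\tau}(\tau^j/j!+b_j)$, for $0\le j\le\ell$, are therefore positive and satisfy the required identity. Applying that identity to the all-ones vector shows that they sum to one. □

**Proof of Theorem 5.** In Algorithm 1, layer $k$ applies $P_d$ if $R_k=1$, and the identity otherwise. Exactly $j$ layers are active with probability $c_j(d)$. By Lemma 4, the resulting kernel is $\exp((\beta'-\beta)Q^K_d)$.

Use fresh hidden nodes for each component and interval, and retain the initial BN and the discrete-time tables. The components evolve independently given the discrete-time values, so this BN is equivalent to $\mathcal H$.

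There are $O(\|K\|+\gamma_K)$ layers per component and interval. In each layer, $R_k$ has at most $4\|\mathrm{dp}(K)\|$ table entries and $V_k$ has $2(|K|+1)$. The copy of $v$ has $(|K|+1)\,q_v^2\,\|\mathrm{pa}(v)\|\,\|\mathrm{dp}(v)\|$ entries. Since $q_v^2\le2q_v(q_v-1)$, these last numbers sum to at most $2(|K|+1)p_K$. □

**Proof of Corollary 6.** For rates at most one, $\gamma_K\le\sum_{v\in K}(q_v-1)\le\|K\|$. Theorem 5 then gives $\sigma\le s_0+O(\sum_KN_K|K|p_K)$. The lower bounds follow from Theorem 3(a) and Proposition 4.1. A component with a single variable always has $N_K\le p_K$. □

**Proof of Theorem 7.** Write $Q$ for the intensity matrix and $N=\|\mathbf C\|$ for its order.

We first compute the dimension of the rational span of its eigenvalues. By Lemma 1, this span is generated by the gaps and the traces of all blocks. The traces are fixed by $\Gamma$. The span of the gaps is a sum of nontrivial irreducible representations, so it contains no nonzero fixed vector. The two spans therefore meet only in zero.

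By triangularity, the block traces span the same space as the numbers

$$\mathrm{tr}(Q|_{F_U})=-\|U\|\sum_{v\in U}\bar r_v,\qquad U\text{ ancestral},$$

where $\bar r_v$ is the total exit rate of $v$ averaged over all states. The $\bar r_v$ are linearly independent over $\mathbb Q$. Ancestral sets are unions of strongly connected components, and each such component is a difference of two ancestral sets. So the traces span a space of dimension $c$. By Theorem 2, the eigenvalues span a space of dimension $r=\rho(G)+c$.

The eigenvalues thus generate a free abelian group with a basis $\omega_1,\dots,\omega_r$. The function $f(t)=\exp(tQ)(x,y)$ is rational in $t$ and the $e^{\omega_it}$. This gives a closed form of cost $r$.

For the lower bound, consider $\det\big(Q^{i+j}(x,y)\big)_{0\le i,j<N}$, which is an integer polynomial in the rates. We claim that it is not the zero polynomial. Let each variable ignore its parents and run cyclically through its values at its own constant speed. For general speeds, $Q$ has distinct eigenvalues. Its eigenvectors are Fourier characters, so all entries of its spectral projections have modulus $1/N$. The determinant is then a nonzero multiple of a squared Vandermonde determinant, which proves the claim.

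At algebraically independent rates, the determinant is therefore nonzero. It is the Wronskian of $f,f',\dots,f^{(N-1)}$ at $0$. These functions thus form a basis for the solutions of $\chi(\mathrm d/\mathrm dt)g=0$, where $\chi$ is the characteristic polynomial of $Q$. In particular, their span contains $e^{\lambda t}$ for every eigenvalue $\lambda$.

Now take any closed form for $f$. By induction, each field $\mathbb C(t,g_1,\dots,g_j)$ is closed under differentiation. The last field has transcendence degree over $\mathbb C(t)$ at most the cost. It contains $f$, and hence every $e^{\lambda t}$. Exponentials with distinct exponents are linearly independent over $\mathbb C(t)$, so $r$ of these functions are algebraically independent over $\mathbb C(t)$. The cost is therefore at least $r$. □

**Proof of Proposition 6.1.** The rates are rational. By (4), (T1) and (T2), $\sigma$ is at least the dimension of the rational span of the eigenvalues of the matrices $Q_d$.

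(a) Put $M=4^n$. By (1), this span contains $\sqrt{M^2+j^2}$ for $1\le j<2^n$. These numbers lie strictly between $M$ and $M+1$. Two distinct integer multiples of the square root of a positive integer differ by at least one. The radicands therefore have distinct squarefree parts, and (T3) shows that the roots are linearly independent.

(b) On the coordinate functions, $Q_dx_v=-2x_v+2w_vx_{v-1}$. Hence $Q_d$ has the eigenvalue

$$-2+\prod_{v:\,d_v=1}a_v^{-1/n}.$$

For $d=0$ this equals $-1$, so the span contains $1$, and with it all $2^n$ products. They are linearly independent by (T3). □
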